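# Constrained coalition games for USV swarms without sway thrust: a sharp tradeoff between accuracy and thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuwen et al. showed that fully actuated unmanned surface vehicles (USVs) with unknown parameters and bounded disturbances can be steered to the Nash equilibrium (NE) of a constrained coalition game. This paper removes the sway thruster and determines the cost of doing so, up to constant factors. The game is strongly monotone after a reweighting of the headings, with Lipschitz gradients, strictly feasible affine constraints, and connected communication graphs. Fix sufficiently regular profiles $\rho(t)\to0$ and $1\le U(t)\le1/\rho(t)$. A continuous distributed strategy using only surge thrust and yaw moment makes all position and heading errors $O(\rho)$, with inputs $O(U)$, whenever the disturbances are bounded and their sway components are $O(\rho U)$. It works from every initial state and uses no hull parameter or disturbance bound. The choice $U=1/\rho$ covers all bounded disturbances, with growing inputs. The choice $U=1$ gives bounded inputs when the sway disturbances are $O(\rho)$. A lower bound valid for every controller shows that the order $\rho U$ is optimal. In particular, exact convergence under a constant nonzero sway force requires unbounded inputs.

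## I. Introduction

In a confrontation between USV swarms, each vessel cooperates with its teammates and competes with the other side. Coalition games [2] describe this situation by treating a swarm as one player whose cost is distributed among its members. In the model of Yuwen, Zhou, Luan, Wen, and Huang [1], the action of a vessel is its pose, that is, its position and heading. Their main result [1, Theorem 2] drives all poses asymptotically to the constrained NE, despite unknown hydrodynamic parameters and bounded disturbances of unknown size. It needs three independent inputs per vessel and gains above thresholds that depend on global data. It gives no rate, and it guarantees the constraints only in the limit.

Related results also have an input for every controlled coordinate. They include NE seeking for uncertain Euler–Lagrange players [3], [4], for integrator chains with unknown disturbance bounds [5], for multi-integrators under safety constraints [6], and for nonlinear agents that sense one another [7]. The same holds for recent model-free tracking controllers such as [8]. Many vessels, however, have no sway thruster. Regulating the position alone does not solve their problem, because the heading enters the game.

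For a single vessel without sway thrust, time-varying feedback stabilizes the pose in the absence of disturbances [9], [10], also with unknown parameters [11]. Practical stabilization is available under constant disturbances [12]. Practical tracking of arbitrary trajectories was obtained in [13] using transverse functions [14]. To my knowledge, no earlier result gives exact convergence of the whole pose for an unknown hull under arbitrary bounded sway disturbances, or identifies the thrust this requires.

The contributions are as follows.

1. The pose convergence in [1, Theorem 2] is obtained with two inputs, at a prescribed rate, for the same hulls and disturbances (Theorem 2). The gain thresholds, the weight-balance assumption, and the matrix inequalities on the heading weights are removed. The inputs may grow, for example logarithmically if a logarithmic rate is prescribed.
2. The thrust used has optimal order. For admissible profiles, accuracy $O(\rho)$ with inputs $O(U)$ is achievable against a nonincreasing sway envelope $\Delta$ if and only if $\Delta=O(\rho U)$ (Theorem 3 and Corollary 3).
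3. For vessels starting at rest in a strictly feasible configuration, the constraints hold at all times if $U=1/\rho$ and two design constants are small enough (Corollary 1).

Several ingredients are known. Producing a missing force by oscillation is the idea of vibrational control [9], [15]. The velocity loops are funnel controllers [16], [17], and the lateral damping comes from a position filter as in [18]. The planner combines a logarithmic barrier (see [19] and its exact refinement discussed in [6]), constraint mismatch variables as in [20], and estimators of the kind used in [1]. The key design choice here is to make the heading oscillation independent of the position error and to put all lateral feedback in the surge channel. The translational dynamics then become linear with bounded forcing, which permits a global analysis for an unknown hull.

Section II collects preliminaries. Sections III and IV present the model and its NE. Section V contains the strategy and the main results. Section VI treats an example, and Section VII concludes.

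*Notations.* Norms are Euclidean, vector inequalities are componentwise, $\operatorname{col}$ stacks vectors, and $\mathbf 1$ is the all-ones vector. Set $\mathbf t(\phi)=(\cos\phi,\sin\phi)^\top$ and $\mathbf n(\phi)=(-\sin\phi,\cos\phi)^\top$. The positive constants $c,C$ may change between lines. Solutions are in the sense of Carathéodory, and differential relations hold almost everywhere.

## II. Preliminaries

### A. Graph Theory

The Laplacian of a connected undirected graph is symmetric and positive definite on $\mathbf 1^\perp$, which is its range. If $1$ is added to one diagonal entry of the Laplacian of a strongly connected digraph, the result is irreducibly diagonally dominant. Its eigenvalues therefore have positive real parts [21, Sec. 6.2].

### B. Polyhedral Error Bound

**Lemma 1** ([22]). If $\mathcal P=\{y:Ny\le b\}$ is nonempty, then $\operatorname{dist}(y,\mathcal P)\le C\|\max\{Ny-b,0\}\|$ for all $y$.

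### C. Scalar Funnel

Let $\Gamma(z)=z/(1-z^2)$ for $|z|<1$.

**Lemma 2.** Let $z:[t_0,T)\to(-1,1)$ satisfy $\dot z=a(t)(g(t)-\Gamma(z))$, where $a\ge a_0>0$ and $|g|\le\bar g$. Then $|\Gamma(z)|\le\max\{|\Gamma(z(t_0))|,\bar g\}$. If $T=\infty$, then $|\Gamma(z)|\le\bar g+1$ for all large $t$.

*Proof.* The function $|z|$ decreases whenever $|\Gamma(z)|>\bar g$. It does so at rate at least $a_0$ whenever $|\Gamma(z)|\ge\bar g+1$. ∎

## III. USV Swarm Confrontation Model

### A. USV Dynamics

There are $N$ swarms, swarm $i$ has $m_i$ vessels, and $n=\sum_i m_i$. The index $ij$ is omitted when only one vessel is considered. Its pose $x=\operatorname{col}(x^p,\phi)\in\mathbb R^3$ and its surge, sway, and yaw velocities $\nu=(u,v,r)^\top$ obey

$$
\begin{aligned}
\dot x^p&=u\,\mathbf t(\phi)+v\,\mathbf n(\phi),\qquad \dot\phi=r,\\
m_u\dot u&=(m_vv+m_cr)r-\Phi_{11}u+\tau_u+d_u,\\
m_v\dot v+m_c\dot r&=-m_uur-\Phi_{22}v-\Phi_{23}r+d_v,\\
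m_c\dot v+m_r\dot r&=m_uuv-(m_vv+m_cr)u-\Phi_{32}v-\Phi_{33}r+\tau_r+d_r.
\end{aligned}\tag{1}
$$

This is the model of [1] with the sway thrust set to zero. The input is $\tau=(\tau_u,\tau_r)^\top$. The disturbance $d=(d_u,d_v,d_r)^\top$ is measurable and bounded, with unknown bound.

The constants in (1), called the *hull*, are unknown and may differ between vessels. They satisfy $m_u,m_v>0$, $m_vm_r>m_c^2$, and $\Phi_{22}\ge0$, all of which follow from the conditions in [1]. With $\ell=m_c/m_v$ and $\bar v=v+\ell r$, the sway equation becomes

$$
\dot{\bar v}=-\alpha ur-\beta\bar v-\gamma r+d_v/m_v,\tag{2}
$$

where $\alpha=m_u/m_v>0$, $\beta=\Phi_{22}/m_v\ge0$, and $\gamma=(\Phi_{23}-\ell\Phi_{22})/m_v$.

### B. Coalition Game Formulation

Let $\mathbf x_i=\operatorname{col}_j(x_{ij})$ and $\mathbf x=\operatorname{col}_i(\mathbf x_i)$. Swarm $i$ minimizes $J_i(\mathbf x)=m_i^{-1}\sum_jJ_{ij}(\mathbf x)$ over $\mathbf x_i$, subject to

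$$
B_{ij}x_{ij}\le b_{ij}\ \text{ for all }j,\qquad \sum_j(G_{ij}x_{ij}-g_{ij})\le0.\tag{3}
$$

Like the geographic and supply constraints of [1], these constraints involve positions only. An NE is a feasible profile at which every swarm is optimal given the others. The pseudogradient is $F=\operatorname{col}_i(\nabla_{\mathbf x_i}J_i)$.

Each vessel knows its own cost and constraint data and measures its own $x$, $u$, and $r$. The vessels share a clock. They communicate within swarm $i$ over a graph $\mathcal G_i$ with weights $a^i_{jl}$ and Laplacian $\mathcal L_i$. They also communicate over a digraph $\bar{\mathcal G}$ on all $n$ vessels, with weights $\bar a_{pq}$.

**Assumption 1.** Some profile satisfies (3) strictly.

**Assumption 2.** Each $\mathcal G_i$ is undirected and connected, and $\bar{\mathcal G}$ is strongly connected.

## IV. Nash Equilibrium Analysis

**Assumption 3.** Each $J_i$ is convex in $\mathbf x_i$, and each $\nabla_{\mathbf x_i}J_{ij}$ is globally Lipschitz. There is a positive diagonal matrix $\Lambda$, with entries $1$ on all position coordinates, such that $\Lambda F$ is strongly monotone.

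The strategy will not use $\Lambda$.

**Theorem 1.** Under Assumptions 1 and 3, the game has a unique NE $\mathbf x^\star$, and it satisfies the Karush–Kuhn–Tucker (KKT) conditions. For the confrontation costs of [1] with positive weights, the position inequality in [1, Assumption 3] alone implies Assumption 3.

*Proof.* The coalition problems are convex with affine constraints, so the NEs are exactly the KKT points. The matrix $\Lambda$ fixes every constraint normal. Replacing $F$ by $\Lambda F$ therefore leaves the KKT conditions unchanged. They then describe a strongly monotone variational inequality on a nonempty polyhedron, which has a unique solution [23, Theorem 2.3.3].

The costs in [1] are quadratic and separate into position and heading parts. The position inequality says that the position block of $\nabla F$ has positive definite symmetric part. An intrusive vessel compares its heading with a constant, and a defensive vessel compares its heading with that of an opposing intruder. With intruders listed first, the heading block is thus

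$$
\begin{bmatrix}D_1&0\\ D_3&D_2\end{bmatrix},
$$

where $D_1,D_2$ are positive diagonal matrices. Multiplying the first block row by a large constant makes the symmetric part positive definite, by a Schur complement. This defines $\Lambda$. Finally, the Hessian of $J_i$ in $\mathbf x_i$ consists of a principal submatrix of the position block and a positive diagonal matrix, so it is positive definite. ∎

## V. Distributed Robust Control Strategy

### A. Strategy Design

**Definition 1.** A pair of functions $(\rho,U)$ on $[0,\infty)$ is *admissible* if $\rho\in C^2$ is positive and nonincreasing, $U\in C^1$, $1\le U\le1/\rho$, the ratios $\dot\rho/\rho$, $\ddot\rho/\rho$, $\dot U/U$ are bounded, and

$$
\varepsilon(t):=\sqrt\rho+\frac1{\sqrt U}\Big(\frac{|\dot\rho|}{\rho}+\frac{|\dot U|}{U}\Big)\longrightarrow0.
$$

For example, $U=1/\rho$ is admissible with $\rho=e^{-at}$, $(1+t)^{-a}$, or $1/\ln(e+t)$, where $a>0$. The last two profiles are also admissible with $U=1$.

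*Planner.* Put $\mu(t)=e^{-t}$ and $\kappa(t)=1+t$, and choose any $s_0>0$. Vessel $ij$ keeps a planned pose $\pi_{ij}$ and a transfer variable $\vartheta_{ij}$, with $\pi_{ij}(0)=x_{ij}(0)$ and $\vartheta_{ij}(0)=0$. Its slacks are

$$
\begin{aligned}
s^B_{ij}&=b_{ij}-B_{ij}\pi_{ij}+\mu o^B_{ij},\\
s^G_{ij}&=g_{ij}-G_{ij}\pi_{ij}-\sum_la^i_{jl}(\vartheta_{ij}-\vartheta_{il})+\mu o^G_{ij}.
\end{aligned}
$$

The offsets $o^B_{ij}=B_{ij}x_{ij}(0)-b_{ij}+s_0\mathbf 1$ and $o^G_{ij}=G_{ij}x_{ij}(0)-g_{ij}+s_0\mathbf 1$ make every initial slack equal to $s_0$. With the componentwise quotients $\lambda^B_{ij}=\mu/s^B_{ij}$ and $\lambda^G_{ij}=\mu/s^G_{ij}$, set

$$
\begin{aligned}
\dot\pi_{ij}&=-R_{ij}\xi_{ij}-B_{ij}^\top\lambda^B_{ij}-G_{ij}^\top\lambda^G_{ij},\\
\dot\vartheta_{ij}&=-\sum_la^i_{jl}(\lambda^G_{ij}-\lambda^G_{il}),
\end{aligned}\tag{4}
$$

where $R_{ij}$ selects the $j$th block. The coalition gradient and the plans are estimated by

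$$
\begin{aligned}
\xi_{ij}&=\zeta_{ij}+\nabla_{\mathbf x_i}J_{ij}(\hat\pi_p),\qquad
\dot\zeta_{ij}=-\kappa\sum_la^i_{jl}(\xi_{ij}-\xi_{il}),\\
\dot{\hat\pi}_{p,l}&=-\kappa\Big[\sum_q\bar a_{pq}(\hat\pi_{p,l}-\hat\pi_{q,l})+\delta_{pl}(\hat\pi_{p,l}-\pi_l)\Big].
\end{aligned}\tag{5}
$$

Here $p$ is the global index of vessel $ij$, $\hat\pi_p=\operatorname{col}_l(\hat\pi_{p,l})$ is its estimate of all $n$ plans, and $\delta_{pl}$ is the Kronecker symbol. Both $\zeta$ and $\hat\pi$ start at zero.

*Reference.* The planner is run on the clock $S(t)=t+\ln^2(\rho(0)/\rho(t))$. Each vessel forms $\eta=\operatorname{col}(\eta^p,\psi)$ from its own plan by

$$
\dot\eta=-\frac{\dot\rho}{\rho}\big(\pi(S(t))-\eta\big),\qquad\eta(0)=x(0).\tag{6}
$$

*Controller.* Let $k=\sqrt U$ and $\omega=\sqrt{U/\rho}$. Define

$$
X=\mathbf t(\psi)^\top(x^p-\eta^p),\quad Y=\mathbf n(\psi)^\top(x^p-\eta^p),\quad\chi=\phi-\psi,
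$$

together with $a_X=\mathbf t(\psi)^\top\dot\eta^p$ and $a_Y=\mathbf n(\psi)^\top\dot\eta^p$. The commanded velocities are

$$
\begin{aligned}
u_d&=a_X-kX+\omega(2Y-\hat Y)\sin\theta,&\qquad\dot{\hat Y}&=k(Y-\hat Y),\\
r_d&=\dot\psi-k\chi+\omega\rho\sin\theta,&\dot\theta&=\omega,
\end{aligned}\tag{7}
$$

with $\hat Y(0)=\theta(0)=0$. The inputs are

$$
\begin{aligned}
\tau_u&=-U\,\Gamma(z_u),&\qquad z_u&=\frac{u-u_d}{k\rho}-z_u^0\max\{1-t,0\},\\
\tau_r&=-U\,\Gamma(z_r),&z_r&=\frac{r-r_d}{k\rho}-z_r^0\max\{1-t,0\},
\end{aligned}\tag{8}
$$

where the constants $z_u^0,z_r^0$ are chosen so that $z_u(0)=z_r(0)=0$.

**Remark 1.** The oscillations in (7) are in phase. Through the term $-\alpha ur$ in (2), they produce a mean lateral acceleration of about $-\frac\alpha2U(2Y-\hat Y)$. This replaces the sway thruster, and its sign does not depend on the hull.

### B. Convergence Analysis

The main step concerns one vessel and an arbitrary reference, which need not be a feasible trajectory of (1).

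**Lemma 3.** Let $\rho,U\in C^1$ be positive with $1\le U\le1/\rho$, and let $\eta$ have a locally Lipschitz derivative. Then (1), (7), (8) has a unique global solution from every initial state, and $\tau$ is continuous.

For every $K\ge1$ there are $\varepsilon_0,C>0$, depending only on $K$ and the hull, with the following property. If

$$
\varepsilon\le\varepsilon_0,\qquad\|d\|\le K,\qquad|d_v|+\|\dot\eta\|+\|\ddot\eta\|\le K\rho U\tag{9}
$$

for all large $t$, then for all large $t$

$$
\|x-\eta\|\le C\rho,\qquad\|\nu\|\le C\sqrt{\rho U},\qquad\|\tau\|\le CU.\tag{10}
$$

If (9) holds for all $t\ge0$, $x(0)=\eta(0)$, and $\nu(0)=\dot\eta(0)=0$, then (10) holds for all $t\ge0$.

*Proof.* The errors satisfy

$$
\begin{aligned}
\dot X&=u\cos\chi-v\sin\chi-a_X+\dot\psi Y,\\
\dot Y&=u\sin\chi+v\cos\chi-a_Y-\dot\psi X,\qquad\dot\chi=r-\dot\psi.
\end{aligned}\tag{11}
$$

Eliminating $\dot v$ from (1) gives

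$$
m_u\dot u=\tau_u+g_u,\qquad(m_r-\ell m_c)\dot r=\tau_r+g_r,\tag{12}
$$

where $m_r-\ell m_c>0$ and $|g_u|+|g_r|\le C(1+\|\nu\|^2+\|d\|)$.

*Step 1: Global existence.* The closed loop is locally Lipschitz in the state on the set $|z_u|,|z_r|<1$. Suppose that the maximal interval $[0,T)$ is bounded. On it, $u-u_d$ and $r-r_d$ are bounded. Hence $\dot\chi+k\chi$ is bounded, and so are $\chi$ and $r$.

By (2), (7), and (11), the derivative of $(X,Y,\hat Y,\bar v)$ now has at most linear growth in that vector. Gronwall's inequality bounds the vector, and therefore also $\nu$, $\dot u_d$, and $\dot r_d$. By (8), (12), and Lemma 2, $z_u$ and $z_r$ stay away from $\pm1$. The solution extends beyond $T$, a contradiction.

*Step 2: Heading.* Take $\varepsilon_0\le1/2$, and consider times from which on (9) holds and the offsets in (8) vanish. In the rest of this proof, all constants, including those in $O(\cdot)$, depend only on $K$ and the hull. A prime denotes $k^{-1}d/dt$. Put $h=k\sqrt\rho=\omega\rho\le1$, so that $h^2=\rho U$. Then

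$$
\theta'=\rho^{-1/2},\qquad\max\{\sqrt\rho,\ |\rho'|/\rho,\ |k'|/k\}\le\varepsilon,\qquad|\dot\psi|/k\le K\sqrt\rho.
$$

The scaled heading error $\sigma=\chi/\rho$ satisfies

$$
(\sigma+\cos\theta)'=-(1+\rho'/\rho)\sigma+z_r.
$$

Thus $|\sigma+\cos\theta|'\le-1/2$ whenever $|\sigma+\cos\theta|\ge4$. Since $k\ge1$, there is $t_0$ such that $|\sigma|\le5$ for $t\ge t_0$. Under the hypotheses of the last assertion of the lemma, $z_u^0=z_r^0=\sigma(0)=0$, and one can take $t_0=0$. For $t\ge t_0$,

$$
\sigma'=\rho^{-1/2}\sin\theta+O(1),\qquad r=\dot\psi+h\big(\sin\theta+O(\sqrt\rho)\big).\tag{13}
$$

*Step 3: Scaled translation.* Define

$$
y_1=\frac X\rho,\quad y_2=\frac{Y+\ell\chi}\rho,\quad y_3=\frac{\bar v+\gamma\chi-a_Y-\ell\dot\psi}{k\rho},\quad y_4=\frac{\hat Y}\rho,
$$

and $f=2y_2-y_4$. Write $\mathcal R$ for any term bounded by $C(1+\varepsilon\|y\|)$. From (7), (8), and (13),

$$
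\begin{aligned}
u&=a_X+k\rho(z_u-y_1)+h(f-2\ell\sigma)\sin\theta=h(f\sin\theta+\mathcal R),\\
v&=k\rho y_3-\gamma\chi+a_Y-\ell(r-\dot\psi)=h\mathcal R.
\end{aligned}\tag{14}
$$

Replacing $(\cos\chi,\sin\chi)$ by $(1,0)$ in (11) causes an error $O(\rho)(|u|+|v|)=k\rho\mathcal R$. Also, $v+\ell\dot\chi=\bar v-\ell\dot\psi$. Therefore

$$
\begin{aligned}
y_1'&=-y_1+(f-2\ell\sigma)\rho^{-1/2}\sin\theta+\mathcal R,\\
y_2'&=y_3+\mathcal R,\qquad y_4'=y_2-y_4+\mathcal R.
\end{aligned}\tag{15}
$$

By (2) and (9), the time derivative of the numerator of $y_3$ is

$$
-\alpha ur-\beta\bar v-\gamma\dot\psi+d_v/m_v-\dot a_Y-\ell\ddot\psi=-\alpha ur-\beta k\rho y_3+O(h^2).
$$

Put $b=\beta/k\in[0,\beta]$ and $\iota=\dot\psi/h$. Both $\iota$ and $\iota'=\ddot\psi/(kh)-\iota h'/h$ are $O(1)$. Dividing by $k^2\rho=h^2$ and using (13) and (14) gives

$$
y_3'=-\alpha f(\sin^2\theta+\iota\sin\theta)-by_3+\mathcal R.\tag{16}
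$$

*Step 4: Removal of the oscillations.* Let $\Omega=-\sqrt\rho\,(\frac14\sin2\theta+\iota\cos\theta)$. Then $\Omega=O(\sqrt\rho)$ and

$$
\sin^2\theta+\iota\sin\theta=\tfrac12+\Omega'+O(\sqrt\rho).
$$

Introduce

$$
Z_0=y_1-f\sigma+\ell\sigma^2,\qquad Z=(y_2,\ y_3+\alpha\Omega f,\ y_4)^\top.
$$

The quantities $1+\|y\|$ and $1+|Z_0|+\|Z\|$ are comparable. By (15), $f'=O(\|Z\|)+\mathcal R$, so $\Omega f'=\mathcal R$. Equations (15) and (16) become

$$
Z'=A_bZ+\mathcal R,\qquad A_b=\begin{bmatrix}0&1&0\\-\alpha&-b&\alpha/2\\1&0&-1\end{bmatrix}.
$$

Using (13) as well,

$$
Z_0'=-y_1+(f-2\ell\sigma)(\rho^{-1/2}\sin\theta-\sigma')-f'\sigma+\mathcal R=-Z_0+O(\|Z\|)+\mathcal R.
$$

The characteristic polynomial of $A_b$ is $s^3+(1+b)s^2+(\alpha+b)s+\alpha/2$. It is Hurwitz for every $\alpha>0$ and $b\ge0$, because $(1+b)(\alpha+b)>\alpha/2$.

Let $P_b\succ0$ solve $P_bA_b+A_b^\top P_b=-I$. It is smooth in $b\in[0,\beta]$, and $b'=O(\varepsilon)$. For $0<\delta\le1$, the function $V=Z^\top P_bZ+\delta Z_0^2$ satisfies

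$$
V'\le-\|Z\|^2-2\delta Z_0^2+C\delta|Z_0|\|Z\|+C(|Z_0|+\|Z\|)+C\varepsilon(Z_0^2+\|Z\|^2),
$$

with $C$ independent of $\delta$. Choose $\delta$ small and then $\varepsilon_0$ small. Young's inequality gives $V'\le-cV+C$. Hence $\|y\|\le C$ for all large $t$. In the case of the last assertion, $V(0)=0$, so this holds for all $t\ge0$. Together with (13) and (14), it proves the first two bounds in (10).

*Step 5: Inputs.* Now $X,Y,\hat Y,\chi$ are $O(\rho)$, and their time derivatives are $O(h)$. Moreover,

$$
\omega h=\omega^2\rho=k^2=U,\qquad|\dot k|\le\varepsilon k^2,\qquad|\dot\omega|\le\varepsilon k\omega.
$$

Differentiating (7) therefore gives $|\dot u_d|+|\dot r_d|\le CU$. By (8) and (12),

$$
m_u\dot z_u=\frac k\rho\big(O(1)-\Gamma(z_u)\big),\qquad(m_r-\ell m_c)\dot z_r=\frac k\rho\big(O(1)-\Gamma(z_r)\big).
$$

Since $k/\rho\ge1$, Lemma 2 gives $\|\tau\|\le CU$ for all large $t$. In the case of the last assertion, it gives this bound for all $t\ge0$. ∎

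The next lemma describes the planner in its own time.

**Lemma 4.** Under Assumptions 1–3, (4)–(5) has a unique global solution with positive slacks, and

$$
\|\pi(t)-\mathbf x^\star\|+\|\dot\pi(t)\|\le Ce^{-ct}.
$$

*Proof.* Let $w=\operatorname{col}(\pi,\vartheta)$ and $\hat F=\operatorname{col}(R_{ij}\xi_{ij})$. Let $B$, $G$, $L$ be block diagonal with blocks $B_{ij}$, $G_{ij}$, $\mathcal L_i\otimes I$. With $\mathbf b$ stacking all $b_{ij}$ and then all $g_{ij}$, system (4) reads

$$
\dot w=-\operatorname{col}(\hat F,0)-A^\top\lambda,\quad s=\mathbf b-Aw+\mu o,\quad\lambda_ls_l=\mu,\quad A=\begin{bmatrix}B&0\\G&L\end{bmatrix}.\tag{17}
$$

The range of $\mathcal L_i$ is $\mathbf 1^\perp$, so transfers can equalize the coupling residuals within a swarm. Hence some $w^s$ satisfies $Aw^s<\mathbf b$, and $\mathcal W=\{w:Aw\le\mathbf b,\ \pi=\mathbf x^\star\}$ is nonempty.

*Step 1: Global existence.* The slack at $w^\circ=\mu w(0)+(1-\mu)w^s$ is $\mu s(0)+(1-\mu)(\mathbf b-Aw^s)\ge c\mathbf 1$. Taking its inner product with $\lambda$ gives

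$$
c\|\lambda\|\le C\mu+(A^\top\lambda)^\top(w-w^\circ).\tag{18}
$$

Consequently,

$$
\tfrac12\tfrac d{dt}\|w-w^\circ\|^2\le\|w-w^\circ\|(\|\hat F\|+C)+C\mu-c\|\lambda\|.
$$

On a bounded interval of existence, $\hat F$ and the right-hand sides of (5) have at most linear growth in the state. Gronwall's inequality shows that the state is bounded and $\|\lambda\|$ is integrable there.

Let $\mathcal B=\mu\sum_l(s_l-1-\ln s_l)\ge0$. Since $\dot s=-A\dot w-\mu o$ and $\lambda^\top A\dot w=-\|\dot w\|^2-\hat F^\top\dot\pi$,

$$
\dot{\mathcal B}\le-\mathcal B-\|\dot w\|^2-\hat F^\top\dot\pi+C\mu(1+\|\dot w\|+\|\lambda\|).\tag{19}
$$

Thus $\mathcal B$ is bounded on bounded intervals. The slacks stay away from zero there, and the solution is global.

*Step 2: Estimation.* Let $e_1=\hat\pi-\mathbf 1\otimes\pi$. Let $e_2$ collect the deviations of the $\xi_{ij}$ from their swarm averages, and put $e=\operatorname{col}(e_1,e_2)$. By Section II-A, $\dot{\hat\pi}=-\kappa He_1$ with $-H$ Hurwitz. The gradients are Lipschitz and $\sum_j\zeta_{ij}=0$, so

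$$
\|\hat F-F(\pi)\|\le C\|e\|,\qquad\|\dot{\hat F}\|\le C\kappa\|e\|,
$$

and $\frac d{dt}\|e_2\|^2\le-c\kappa\|e_2\|^2+C\kappa\|e_1\|^2$. Add a small multiple of $\|e_2\|^2$ to a quadratic Lyapunov function of $-H$ in $e_1$. This gives a positive definite form $Q(e)$ with $\dot Q\le-c\kappa\|e\|^2+C\|e\|\|\dot\pi\|$. For large $t$, therefore,

$$
\tfrac d{dt}(\kappa Q)\le-c\kappa^2\|e\|^2+C\|\dot w\|^2.\tag{20}
$$

*Step 3: Convergence.* Write $\tilde\pi=\pi-\mathbf x^\star$ and $F^\star=F(\mathbf x^\star)$. Copying each coupling multiplier to all members of its swarm gives $\lambda^\star\ge0$ with $A^\top\lambda^\star=-\operatorname{col}(F^\star,0)$. It satisfies $\lambda^{\star\top}(\mathbf b-Aw^\star)=0$ for every $w^\star\in\mathcal W$.

Let $V_1$ be half the squared distance from $w$ to $\mathcal W$ in the metric $\bar\Lambda=\operatorname{diag}(\Lambda,I)$. Let $w^\star$ be the nearest point and $s^\star=\mathbf b-Aw^\star\ge0$. Since $A\bar\Lambda=A$,

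$$
\begin{aligned}
\dot V_1&=-\tilde\pi^\top\Lambda(\hat F-F^\star)-(s^\star-s+\mu o)^\top(\lambda-\lambda^\star)\\
&\le-c\|\tilde\pi\|^2+C\|e\|^2-\lambda^{\star\top}s+C\mu(1+\|\lambda\|).
\end{aligned}\tag{21}
$$

For $V_2=\lambda^{\star\top}s+\mathcal B\ge0$, inequality (19) gives

$$
\dot V_2\le-\mathcal B-\tfrac12\|\dot w\|^2+C(\|\tilde\pi\|^2+\|e\|^2)+C\mu(1+\|\dot w\|+\|\lambda\|).\tag{22}
$$

Put $W=\|\tilde\pi\|^2+\|\dot w\|^2+\kappa^2\|e\|^2$. Because $s>0$, the point $\operatorname{col}(\mathbf x^\star,\vartheta)$ violates $Aw\le\mathbf b$ by at most $C(\|\tilde\pi\|+\mu)$. Lemma 1, applied in $\vartheta$, gives $V_1\le C(W+\mu)$.

The entries of $L\vartheta$ are at most $C(1+\|\tilde\pi\|)$, and both $L\vartheta$ and $\vartheta$ sum to zero over each swarm. Hence $\|w\|\le C(1+\|\tilde\pi\|)$. By (17) and (18),

$$
\|\lambda\|\le C(1+\|\dot w\|+\|\tilde\pi\|+\|e\|)(1+\|\tilde\pi\|)\le C(1+W).\tag{23}
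$$

Take $V=V_1+\delta V_2+\delta^2\kappa Q$ with $\delta>0$ small. Since $\kappa\to\infty$ and $\mu\to0$, (20)–(23) give $\dot V\le-c(W+V_2)+C\mu$ for large $t$. As $V\le C(W+V_2+\mu)$, it follows that $\dot V\le-c(V+W)+C\mu$. Therefore

$$
V(t)+\int_t^\infty W\le Ce^{-ct}.\tag{24}
$$

This proves the bound on $\tilde\pi$.

*Step 4: The derivative.* Now $\tilde\pi$, $e$, and $\hat F$ are bounded, and (23) gives $\|\lambda\|\le C(1+\|\dot w\|)$. Differentiate (17), using

$$
\dot\lambda_l=-\lambda_l+\mu^{-1}\lambda_l^2\big((A\dot w)_l+\mu o_l\big).
$$

Completing squares yields

$$
\tfrac12\tfrac d{dt}\|\dot w\|^2\le-\dot\pi^\top\dot{\hat F}+\lambda^\top A\dot w+\frac\mu4\sum_l\lambda_l^2o_l^2\le C(W+\sqrt W+\mu).
$$

Integrate from $t'$ to $t$ and average over $t'\in[t-1,t]$. Then $\|\dot w(t)\|^2\le C\int_{t-1}^t(W+\sqrt W+\mu)$, which decays exponentially by (24) and the Cauchy–Schwarz inequality. ∎

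**Theorem 2.** Let Assumptions 1–3 hold, and let $(\rho,U)$ be admissible. Suppose that the disturbances are bounded and their sway components are $O(\rho U)$. Then, for all hulls, all initial states, and every $s_0>0$, system (1) under the strategy (4)–(8) has a unique global solution with continuous inputs, and

$$
\|\mathbf x-\mathbf x^\star\|=O(\rho),\qquad\|\nu_{ij}\|=O(\sqrt{\rho U}),\qquad\|\tau_{ij}\|=O(U).
$$

In particular:

1. If $U=1/\rho$, all poses converge to the NE under arbitrary bounded disturbances, with bounded velocities and inputs $O(1/\rho)$.
2. If $U=1$ and the sway disturbances are $O(\rho)$, all poses converge with bounded inputs, and the velocities tend to zero.

*Proof.* Let $\bar\pi(t)=\pi(S(t))-\mathbf x^\star$ and $\varsigma=\ln(\rho(0)/\rho)$. Admissibility gives $0\le\dot\varsigma\le C$, so $1\le\dot S\le C(1+t)$. Since $e^{-c\varsigma^2}\le Ce^{-\varsigma}$, Lemma 4 implies

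$$
\|\bar\pi\|+\|\dot{\bar\pi}\|\le Ce^{-ct}\rho.
$$

For the stacked reference, (6) gives

$$
\frac d{dt}\frac{\eta-\mathbf x^\star}\rho=-\frac{\dot\rho}{\rho^2}\bar\pi,\qquad\ddot\eta=-\frac{\ddot\rho}\rho\big(\pi(S)-\eta\big)-\frac{\dot\rho}\rho\dot{\bar\pi}.
$$

The first right-hand side is integrable. Hence $\eta-\mathbf x^\star$, $\dot\eta$, and $\ddot\eta$ are all $O(\rho)$. Since $U\ge1$ and $\varepsilon\to0$, every vessel satisfies (9) for some $K$ and all large $t$. Lemma 3 completes the proof. ∎

**Corollary 1** (transient feasibility). Let Assumptions 1–3 hold, and let the disturbances be bounded. Suppose that all vessels start at rest in a strictly feasible configuration. Take $s_0$ so small that $o^B_{ij}\le0$ and $\sum_jo^G_{ij}\le0$ for all $i,j$. Let $(\hat\rho,1/\hat\rho)$ be admissible, and use $\rho=\rho_0\hat\rho$ and $U=1/\rho$. For all sufficiently small $\rho_0>0$, the physical poses satisfy (3) at every $t\ge0$. The threshold for $\rho_0$ depends on the problem data, including the hulls and the disturbance bound.

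*Proof.* The slacks are positive, and the transfers cancel when summed over a swarm. Thus every plan satisfies (3).

By (6), $\eta(t)$ is a convex combination of past plans and of $\mathbf x(0)$, the latter with weight $\hat\rho(t)/\hat\rho(0)\ge\hat\rho(t)$. Every constraint therefore has slack at least $s_0\hat\rho(t)$ at $\eta(t)$.

The reference does not depend on $\rho_0$, while $\rho U=1$ and $\sup\varepsilon\le C\sqrt{\rho_0}$. Hence (9) holds for all $t\ge0$ when $\rho_0$ is small, with $K$ independent of $\rho_0$. Also, $\dot\eta(0)=0$. Lemma 3 gives $\|\mathbf x-\eta\|\le C\rho_0\hat\rho(t)$ for all $t\ge0$, which the slack absorbs for small $\rho_0$. ∎

**Corollary 2** (fixed thrust level). Let Assumptions 1–3 hold and $\|d_{ij}\|\le\bar d$. Take $U$ constant and $\rho=1/U$, and replace the equation in (6) by $\dot\eta=\pi(t)-\eta$. There are $U_0$ and $C$, depending only on the hulls and $\bar d$, such that for $U\ge U_0$

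$$
\limsup_{t\to\infty}\|x_{ij}-x_{ij}^\star\|\le C/U,\qquad\limsup_{t\to\infty}\|\tau_{ij}\|\le CU.
$$

*Proof.* By Lemma 4, $\eta\to\mathbf x^\star$ and $\dot\eta,\ddot\eta\to0$. Apply Lemma 3 with $K=1+\bar d$ and $\varepsilon=U^{-1/2}$. ∎

### C. Optimality of the Thrust

The next bound holds for every trajectory of (1). It therefore covers centralized and discontinuous controllers, even those that know the hull, the NE, and the future disturbance.

**Theorem 3.** For every hull there are $E_0,C>0$ with the following property. Consider a solution of (1) on $[t_0,t_0+2]$ and a fixed pose $\bar x$. On this interval, put

$$
E=\sup\|x-\bar x\|,\qquad T=1+\operatorname{ess\,sup}(\|\tau\|+\|d\|).
$$

If $E\le E_0$ and $T<\infty$, then, with $g(t)=30t^2(1-t)^2$,

$$
\Big|\int_0^1g(t)\,d_v(t_0+t)\,dt\Big|\le C\,E\,T.\tag{25}
$$

*Proof.* Take $t_0=0$. The first part is a Landau-type interpolation argument that allows for the quadratic terms in (1).

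There is $c_0\ge1$ such that $\|\ddot x\|\le c_0(\|\dot x\|^2+T)$. Set $E_0=1/(64c_0)$. Fix $t\in[0,1]$ with $V=\|\dot x(t)\|>0$. Put $a=c_0(4V^2+T)$ and $t_1=V/(2a)\le1$.

As long as $\|\dot x\|\le2V$, one has $\|\ddot x\|\le a$. Hence $\|\dot x-\dot x(t)\|\le V/2$ on $[t,t+t_1]$, and the displacement over this interval is at least $Vt_1/2$. It is also at most $2E$. Thus

$$
V^2\le8Ea\le V^2/2+8c_0ET.
$$

Since $\|\nu\|=\|\dot x\|$,

$$
\|\nu\|^2\le16c_0ET\quad\text{on }[0,1].\tag{26}
$$

Multiply the sway equation in (1) by $g$ and integrate over $[0,1]$:

$$
\int gd_v=m_u\int gur-\int\dot g\,(m_vv+m_cr)+\int g\,(\Phi_{22}v+\Phi_{23}r).
$$

The first term is $O(ET)$ by (26). For the others, use

$$
r=\tfrac d{dt}(\phi-\bar\phi),\qquad v=\tfrac d{dt}\big[\mathbf n(\phi)^\top(x^p-\bar x^p)\big]+r\,\mathbf t(\phi)^\top(x^p-\bar x^p).
$$

Both $g$ and $\dot g$ vanish at the endpoints. Integration by parts bounds these terms by $C(E+E\sqrt{ET})\le CET$. ∎

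**Corollary 3.** Let Assumptions 1–3 hold, let $(\rho,U)$ be admissible, and let $\Delta:[0,\infty)\to[0,\infty)$ be nonincreasing. For any given hulls and initial states, the following are equivalent.

1. Some strategy for (1) achieves $\|\mathbf x-\mathbf x^\star\|=O(\rho)$ with inputs $O(U)$ for all bounded disturbances satisfying $|d_v|\le\Delta$.
2. $\Delta=O(\rho U)$.

*Proof.* Theorem 2 shows that the second statement implies the first. Conversely, apply $d=(0,\Delta,0)^\top$ to one vessel. Since $g\ge0$ and $\int_0^1g=1$, the left side of (25) is at least $\Delta(t_0+1)$. The logarithmic derivatives of $\rho$ and $U$ are bounded. For large $t_0$, one thus has $E\le E_0$ and $ET\le C\rho(t_0+1)U(t_0+1)$. ∎

**Remark 2.** Under a constant nonzero $d_v$, (25) rules out exact convergence with bounded inputs. It also shows that the order $1/U$ in Corollary 2 is optimal. Integrating (2) over unit intervals shows that the velocities cannot tend to zero in this case. Bounded inputs and a vessel that comes to rest, both available with the three actuators of [1], must therefore be given up by every exactly convergent strategy for (1) under such a disturbance.

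**Remark 3.** No single one of the three inputs in [1] suffices for all hulls. Take $m_u=m_v$, $m_c=0$, no damping, no disturbance, and a vessel at rest. Without the yaw moment its heading cannot change. With the yaw moment alone its position cannot change.

## VI. Example

The results can be applied directly to the scenario in [1, Sec. VI]. No simulation is reported here.

The hull has $m_u=25.8$, $m_v=33.8$, $m_c=1.0948$, $m_r=2.76$, and $\Phi_{22}=0.861$, so the conditions of Section III-A hold. The sway disturbance is $3\sin(0.3t)$, which exceeds $2.9$ on the unit interval centered at each of its maxima. By Theorem 3, no bounded surge and yaw inputs make the poses converge.

Take $\rho=\rho_0(1+t)^{-1/2}$ with $0<\rho_0\le1$, and $U=1/\rho$. Theorem 2 gives errors $O(t^{-1/2})$ with inputs $O(t^{1/2})$. Applying (25) at the maxima shows that inputs $o(t^{1/2})$ cannot achieve this rate.

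The vessels start at rest, at distance at least $300$ from the boundary. Each swarm of six uses $1800$ of its supply allowance of $2500$. Thus $s_0=100$ meets the conditions of Corollary 1, and for small $\rho_0$ no constraint is ever violated.

## VII. Conclusion

Under Assumptions 1–3, surge thrust and yaw moment suffice to bring USVs with unknown hulls exactly to the NE of a constrained coalition game. For admissible profiles, the tolerable sway disturbance has exactly the order of the product of the pose error and the thrust. The exact convergence result assumes noise-free measurements, a common clock, and gains and oscillation frequencies that grow with time. The corresponding tradeoff under measurement noise and actuator rate limits is left for future work.
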